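# Which First-Order Algorithms Can Be Projected? Rate-Preserving Compensation and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether a convergent first-order algorithm in Lur'e form, possibly with delayed gradients, can always handle a set constraint by projecting its query point and feeding the residual back linearly. The answer is negative. For every delay, we exhibit accelerated algorithms for which no linear time-invariant compensator, of any order, gives a convergent projected algorithm. They satisfy the hypotheses of recent rate-preservation theorems, which therefore do not hold as stated. We also construct a rate-preserving compensator whenever the rate is certified by a multiplier with interlacing nonnegative poles and zeros, such as the off-by-one multiplier. Both results are governed by one Wiener–Hopf factorization, and on a one-parameter family they meet at an exact threshold.

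## I. Introduction

Fixed-step first-order algorithms are linear systems in feedback with a gradient. Their convergence rates can therefore be certified by integral quadratic constraints (IQCs) with O'Shea–Zames–Falb multipliers [3]. This approach has produced the triple momentum method [4] and accelerated methods for delayed gradients [5], [6]. Lessard, Recht and Packard [3] conjectured that every convergent algorithm of this kind has a proximal variant with the same rate.

Several recent works address the passage to constrained problems. Upadhyaya et al. [8] retain the rate of the triple momentum method by applying the proximal step to an auxiliary sequence. Miller et al. [9] synthesize composite algorithms numerically. Bok and Altschuler [7] turn finite-horizon certificates into candidate composite certificates, whose signs must be checked for each method. The closest works are those of Li, Lestas and Nagahara [2] and of Li, Zhou, Shen and Nagahara [1], the latter allowing delays. They project the query point and correct the other states by a multiple of the residual, with a gain computed from a Lyapunov matrix. They state that the certified rate is always preserved, and [1] leaves the role of the multiplier class for future study.

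However, a prior question appears not to have been asked: does a suitable correction exist at all? We study it for all linear time-invariant corrections, static or dynamic, that is, for all linear anti-windup compensators [10]. Our contributions are the following.

1. We construct a compensator by a scalar factorization and give a sign condition under which it preserves the rate (Theorem 1). The condition holds automatically, for any delay, for interlacing multipliers. These include all multipliers that couple only adjacent iterates (Theorem 2).
2. We give a family of accelerated algorithms with a parameter $a\in(0,1)$ and any relative degree. If $a\le 2/3$, they can be projected without loss of rate. If $a>2/3$ and the condition number is large, no projected version converges (Theorem 3).
3. We show that the latter algorithms satisfy the assumptions of [1], [2], although the projected iterations proposed there have nonconvergent periodic orbits for every gain (Corollary 1).

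Thus an unconstrained design does not by itself yield a projected one. Without delay, a multiplier reaching two steps into the past can already certify an algorithm that cannot be projected.

Section II collects preliminaries, and Section III defines projected versions. Section IV contains the main results. Section V revisits the example of [1], and Section VI concludes.

## II. Preliminaries

Fix $0<m<L$ and let $\kappa=L/m$. For $\rho\in(0,1]$, let $\mathbb T_\rho=\{|z|=\rho\}$, and let $[X]_j$ be the coefficient of $z^{-j}$ in the Fourier expansion of $X$ on that circle. The principal logarithm is denoted by $\operatorname{Log}$.

For a real rational function $X$, put $X^\sim(z)=X(\rho^2/z)$, so that $X^\sim=\bar X$ on $\mathbb T_\rho$. We call $X$ *$\rho$-stable* if it has no pole in $|z|\ge\rho$, including infinity. It is a *unit* if both $X$ and $1/X$ are $\rho$-stable. The space $\ell^2_\rho$ consists of sequences that vanish for $k<0$ and have finite norm for $\langle v,w\rangle_\rho=\sum_k\rho^{-2k}v_k^\top w_k$.

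### A. Convex analysis

We consider the problem
$$\min_{y\in\Omega}f(y),\tag{1}$$
where $\Omega\subseteq\mathbb R^d$ is nonempty, closed and convex. The function $f$ belongs to the class $\mathcal S(m,L)$ of $m$-strongly convex functions with $L$-Lipschitz gradient. Write $\Pi_\Omega$ for the Euclidean projection and $\mathcal N_\Omega$ for the normal cone. Then $y=\Pi_\Omega(y+s)$ if and only if $y\in\Omega$ and $s\in\mathcal N_\Omega(y)$. The solution $y_*$ of (1) satisfies $-\nabla f(y_*)\in\mathcal N_\Omega(y_*)$.

### B. Multipliers

Let $\mathcal M_\rho$ be the set of nonzero real series $M=\sum_{j\in\mathbb Z}[M]_jz^{-j}$, absolutely convergent for $\rho^2\le|z|\le1$, such that
$$[M]_j\le0\ \ (j\ne0),\qquad M(1)\ge0,\qquad M(\rho^2)\ge0 .$$
If $\rho<1$, the inequality $2\rho^{-j}<1+\rho^{-2j}$ for $j\neq0$ gives $\operatorname{Re}M>0$ on $\mathbb T_\rho$. If $\rho=1$, then on $\mathbb T_1$
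$$\operatorname{Re}M(z)=M(1)+\sum_{j\neq0}|[M]_j|\,(1-\operatorname{Re}z^j),\tag{2}$$
which is positive except at finitely many roots of unity.

The next two facts are known, and we include their short proofs. The first is the weighted Zames–Falb inequality in the form due to Freeman [11]. The second is the Spitzer–Baxter factorization for random walks [12, Ch. XVIII].

**Lemma 1.** *Let $\phi$ be closed and convex with $\phi(0)=0=\min\phi$. If $v,w\in\ell^2_\rho$ and $w_k\in\partial\phi(v_k)$ for all $k$, then $\langle w,Mv\rangle_\rho\ge0$ for all $M\in\mathcal M_\rho$.*

*Proof.* The conjugate $\phi^*$ is nonnegative, and $w_k^\top v_i\le\phi^*(w_k)+\phi(v_i)$, with equality for $i=k$. Hence
$$\langle w,Mv\rangle_\rho\ge\sum_k\rho^{-2k}\big(M(1)\phi^*(w_k)+M(\rho^2)\phi(v_k)\big)\ge0.\qquad\blacksquare$$

**Lemma 2.** *Let $N\in\mathcal M_1$ with $[N]_0=1$. Then all nonconstant coefficients of the power series $\exp\big(\sum_{j\ge1}[\operatorname{Log}N]_jz^{-j}\big)$ are nonpositive.*

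*Proof.* Write $N=1-h$ and take $t\in(0,1)$. The coefficients of $\operatorname{Log}(1-th)=-\sum_{n\ge1} t^nh^n/n$ are summable and nonpositive. Split this series as $\Lambda_++\Lambda_-$, with indices $j\ge1$ and $j\le0$, respectively. The series $e^{-\Lambda_-}$ has nonnegative coefficients supported on $j\le0$. Therefore $e^{\Lambda_+}=(1-th)e^{-\Lambda_-}$ has nonpositive coefficients for $j\ge1$.

Now let $t\uparrow1$. Dominated convergence applies because $t\operatorname{Re}N\le|1-th|\le2$ and $\log\operatorname{Re}N$ is integrable by (2). ∎

## III. Unconstrained Algorithms and Their Projected Versions

### A. Projected versions

An unconstrained algorithm is a system
$$\xi_{k+1}=A\xi_k+Bu_k,\qquad y_k=C\xi_k,\qquad u_k=\nabla f(y_k),\tag{3}$$
where every matrix acts through its Kronecker product with $I_d$. We identify the algorithm with its scalar transfer function $G(z)=C(zI-A)^{-1}B$, assumed to have a pole at $z=1$. A gradient delay of $r-1$ steps corresponds to relative degree $r$.

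**Definition 1.** A *projected version* of $G$ is a system
$$\begin{aligned}y_k&=\Pi_\Omega(C\xi_k),\qquad s_k=C\xi_k-y_k,\qquad u_k=\nabla f(y_k),\\ \xi_{k+1}&=A\xi_k+Bu_k+Es_k,\end{aligned}\tag{4}$$
where $(A,B,C)$ is any realization of $G$ and $E$ is any vector, all independent of $d$, $f$ and $\Omega$.

System (4) queries only feasible points, and it coincides with (3) as long as the iterates of (3) are feasible. The realization need not be minimal, so dynamic compensators of every order are included.

The iteration at the end of [1, Sec. IV-A], which for $r=1$ is that of [2], is a special case. Its state is $\tilde\xi_k=(y_{k+r-1},\dots,y_k,\xi_k^{(2)})$, and its update is
$$\tilde\xi_{k+1}=\tilde A\tilde\xi_k+\tilde Bu_k-\tilde Es_{k+r},\qquad \tilde E=(1,0,\dots,0,\chi).\tag{5}$$
Here $s_{k+r}$ is the residual from projecting the first entry, and $\chi$ is the correction gain on $\xi^{(2)}$. The number $\tilde C\tilde A^i\tilde E$ is $0$ for $i<r-1$ and $1$ for $i=r-1$. Hence the substitution
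$$\xi_k=\tilde\xi_k+\sum_{i=0}^{r-1}\tilde A^i\tilde Es_{k+r-1-i}$$
gives (4) with $E=-\tilde A^r\tilde E$. Read backwards, it turns every trajectory of this system (4) into one of (5).

Put $A_m=A+mBC$, $q_k=u_k-my_k$ and $p_k=Ly_k-u_k$. The linear part of (4) becomes
$$\xi_{k+1}=A_m\xi_k+Bq_k+(E-mB)s_k,\qquad y_k=C\xi_k-s_k.\tag{6}$$
In terms of transfer functions,
$$\begin{bmatrix}p\\(L-m)y\end{bmatrix}=-\begin{bmatrix}W&K\\W-1&K\end{bmatrix}\begin{bmatrix}q\\s\end{bmatrix},\qquad W=\frac{1-LG}{1-mG},\tag{7}$$
with $K=(L-m)\big(1-C(zI-A_m)^{-1}(E-mB)\big)$.

The function $W$ describes the algorithm and satisfies $W(\infty)=1$ and $W(1)=\kappa$. We call $K$ the *compensator*. Every real rational $K$ with $K(\infty)=L-m$ occurs: take (6) to be a minimal realization of the second row of (7).

A projected version has *rate $\rho$* if there is a constant $c$ such that every problem (1), in every dimension, has an equilibrium $\xi_*$ with
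$$\|y_k-y_*\|\le c\rho^k\|\xi_0-\xi_*\|\quad\text{for all }\xi_0\text{ and }k.$$
It *has a cycle* if it has a periodic trajectory with $y_k\not\equiv y_*$, for some $d$, some $f\in\mathcal S(m,L)$, and some polytope $\Omega$ containing the unconstrained minimizer of $f$.

### B. IQC analysis and assumption

We use one multiplier $M$ for the gradient and another, $N$, for the normal cone. Define
$$Z=\begin{bmatrix}MW&MK\\N(W-1)&NK\end{bmatrix}.\tag{8}$$
Multiplying both $N$ and $K$ by $c>0$ changes $Z$ by a congruence with $\operatorname{diag}(1,c)$. The following lemma uses the homotopy argument of [13].

**Lemma 3.** *Let $\rho<1$, let $A_m$ have spectral radius less than $\rho$, and let $K(1)>0$. If $Z+Z^*\succ0$ on $\mathbb T_\rho$ for some $M,N\in\mathcal M_\rho$, then (4) has rate $\rho$.*

*Proof.* Put $q_*=\nabla f(y_*)-my_*$ and
$$s_*=-\frac{L-m}{mK(1)}\nabla f(y_*)\in\mathcal N_\Omega(y_*).$$
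Let $\xi_*$ be the equilibrium of (6) for these inputs. By (7) and $W(1)=\kappa$, its output is $y_*$, so it is an equilibrium of (4). We subtract it from all signals.

With $v=C\xi$, the nonlinearities become $s=\sigma(v)$ and $q=\nabla g(v-s)$. Here $g$ is convex and $(L-m)$-smooth, with $g(0)=0=\min g$. The map $\sigma$ is nonexpansive, $\sigma(0)=0$, and $\sigma(v)\in\partial\phi(v-\sigma(v))$, where $\phi(y)$ is the indicator function of $\Omega-y_*$ minus $s_*^\top y$.

For $\tau\in[0,1]$, define $\Delta_\tau v=(q,s)$ by
$$s=\tau\sigma(v),\qquad y=v-s,\qquad q=\tau\nabla g(y).$$
Then $p=(L-m)y-q$ is a subgradient at $q$ of the nonnegative convex function $(L-m)(\tau g)^*-\frac12\|\cdot\|^2$. Also $y=(v-\sigma(v))+(1-\tau)\sigma(v)$. For $v\in\ell^2_\rho$, Lemma 1 and $\operatorname{Re}N\ge0$ therefore give
$$\langle q,Mp\rangle_\rho+(L-m)\langle s,Ny\rangle_\rho\ge0.$$

Let $\mathcal L$ be the bounded, strictly causal map $(q,s)\mapsto C\xi$ defined by (6) with $\xi_0=0$. Put $w=\Delta_\tau v$ and $e=v-\mathcal Lw$. By (7), the left side above is at most $-\varepsilon\|w\|_\rho^2+c\|w\|_\rho\|e\|_\rho$, with $\varepsilon>0$. Consequently,
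$$\|v\|_\rho\le c_1\|v-\mathcal L\Delta_\tau v\|_\rho,\qquad v\in\ell^2_\rho,\tag{9}$$
where $c_1$ is independent of $\tau,d,f,\Omega$.

The map $I-\mathcal L\Delta_\tau$ has a causal inverse on arbitrary sequences. If this inverse preserves $\ell^2_\rho$, causality extends (9) to truncated norms of arbitrary sequences. We have $\|\Delta_\tau v-\Delta_{\tau'}v\|\le c_2|\tau-\tau'|\,\|v\|$ pointwise. So the inverse at $\tau'$ also preserves $\ell^2_\rho$ whenever $c_1c_2\|\mathcal L\|\,|\tau-\tau'|\le\frac12$. Starting from $\tau=0$, we reach $\tau=1$ in finitely many steps.

Along a trajectory of (4), $e_k=CA_m^k(\xi_0-\xi_*)$. Now (9) and $\|y_k-y_*\|\le\|v_k\|\le\rho^k\|v\|_\rho$ finish the proof. ∎

Our hypothesis on the unconstrained algorithm is the usual frequency-domain certificate.

**Assumption 1.** The rate satisfies $\rho\in(0,1)$, the function $W$ is $\rho$-stable, and $\operatorname{Re}(MW)>0$ on $\mathbb T_\rho$ for a rational $M\in\mathcal M_\rho$.

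Under this assumption, the preceding proof with $\sigma=0$ shows that a minimal realization of (3) has rate $\rho$.

## IV. Projected Algorithms and Analysis

### A. A rate-preserving compensator

A single factorization yields both the compensator and the second multiplier.

**Theorem 1.** *Under Assumption 1, there are units $K$ and $D$ with $K(\infty)=L-m$ and*
$$W+\frac{M^\sim}{M}=KD^\sim.\tag{10}$$
*If $N:=M/D$ belongs to $\mathcal M_\rho$, then the minimally realized projected version with compensator $K$ has rate $\rho$.*

*Proof.* Put $F=MW$. On $\mathbb T_\rho$, the left side of (10) is the quotient of $F+\bar M$ and $M$, both of which have positive real part. Its winding number is thus zero, so it has equally many zeros and poles in $|z|<\rho$. Collect these in $K$ and normalize at infinity. The remaining factor has no zero or pole in $|z|\le\rho$, so it equals $D^\sim$ for a unit $D$. Since $K$ is a real unit, it is positive on $[\rho,\infty]$. In particular, $K(1)>0$.

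On $\mathbb T_\rho$ we have
$$MK=\frac{F+\bar M}{\bar D},\qquad N(W-1)=\frac{F-M}{D},\qquad NK=\frac{F+\bar M}{|D|^2}.$$
Therefore
$$\frac{Z+Z^*}{2}=\operatorname{Re}F\begin{bmatrix}1\\1/D\end{bmatrix}\begin{bmatrix}1\\1/D\end{bmatrix}^*+\frac{\operatorname{Re}M}{|D|^2}\begin{bmatrix}0&0\\0&1\end{bmatrix}\succ0,\tag{11}$$
and Lemma 3 applies. ∎

The condition $M/D\in\mathcal M_\rho$ plays the role of the sign check in [7]. We next show that it is automatic for a discrete-time analogue of the multipliers of Brockett and Willems [14]. An *interlacing factor* is a function
$$R(z)=\prod_{i=1}^n\frac{z-t_i}{z-b_i},\qquad 0\le b_1<t_1<b_2<\dots<b_n<t_n\le\rho^2,$$
where $n=0$ is allowed. An *interlacing multiplier* is a positive multiple of $R_1R_2^\sim$, where $R_1,R_2$ are interlacing factors.

Every $M\in\mathcal M_\rho$ supported on the lags $-1,0,1$ is interlacing. Indeed, it is concave for $z>0$ and nonnegative on $[\rho^2,1]$, so it is a positive multiple of $(1-t/z)(1-t'z/\rho^2)$ with $t,t'\in[0,\rho^2]$. This covers the sector and weighted off-by-one IQCs of [3].

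**Theorem 2.** *Suppose Assumption 1 holds with an interlacing multiplier $M$. Then, whatever its relative degree, $G$ has a projected version with rate $\rho$ and at most $\deg G+\deg M$ states.*

*Proof.* An interlacing factor $R$ is a unit and is positive on $(\rho^2,\infty]$. Its residues are negative, and those of $1/R$ are positive. Partial fractions therefore give
$$R_1R_2^\sim=c_0-\sum_i\frac{c_i}{z-b_i}-\sum_i\frac{c_i'}{\rho^2/z-b_i'},\qquad c_i,c_i'>0,$$
where $b_i$ and $b_i'$ are the poles of $R_1$ and $R_2$. The values at $1$ and $\rho^2$ are nonnegative. Thus every interlacing multiplier lies in $\mathcal M_\rho$, and it suffices to show that $M/D$ is interlacing.

Normalize $M=R_1R_2^\sim$. The function $W=(MW)/M$ is $\rho$-stable with winding number zero, so it is a unit. Hence $V=(WR_1/R_2)^\sim$ is analytic on $|z|\le\rho$ and positive on $[0,\rho]$. Applying $\sim$ to (10) gives
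$$\Theta:=\frac{V}{R_1}+\frac1{R_2}=\frac{D}{R_1}\Big(\frac{KR_1}{R_2}\Big)^{\sim}.$$
In $|z|\le\rho$, the zeros and poles of $\Theta$ are thus exactly those of the unit $D/R_1$. In particular, they are equal in number.

Let $t_1<\dots<t_\nu$ be the distinct zeros of $R_1R_2$. These are the poles of $\Theta$ in the disc, and each is simple with positive residue. So $\Theta$ has a zero between any two consecutive poles. If $\nu\ge1$, it also has one in $[0,t_1)$, because $\Theta(0)\ge0$ and $\Theta\to-\infty$ as $z\uparrow t_1$. This accounts for all $\nu$ zeros.

It follows that $R_1/D=cR_3$ for an interlacing factor $R_3$, and hence $N=cR_3R_2^\sim$. By (11), $N(\rho)K(\rho)>0$, so $c>0$ and Theorem 1 applies. Finally, (10) shows that the poles of $K$ are among those of $W$ and $R_2/R_1$, which bounds the number of states. ∎

### B. A necessary condition for convergence

We now show that the absence of cycles forces a relation between multipliers in which the compensator does not appear. The first step adapts the duality argument of Kharitenko and Scherer [15] to two nonlinearities. Objectives built from the squared distance to a polytope were used for cycles in [16].

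**Lemma 4.** *If $A_m$ is Schur and (4) has no cycle, then there are $M,N\in\mathcal M_1$ with $Z+Z^*\succeq0$ on $\mathbb T_1$.*

*Proof.* Let $T$ be an odd prime such that $K$ vanishes at no $T$-th root of unity other than possibly $1$. This excludes finitely many primes. For scalar $T$-periodic inputs $(q,s)$ with zero mean, system (6) has a unique periodic response, also with zero mean. Consider the $2(T-1)$ numbers
$$\sum_{k=1}^Tq_k(p_k-p_{k-j}),\qquad (L-m)\sum_{k=1}^Ts_k(y_k-y_{k-j}),\qquad 0<|j|<T/2.\tag{12}$$
Let $\mathcal C$ be the convex hull of these vectors over all such inputs with $\sum_{k=1}^T(q_k^2+s_k^2)=1$. This set is compact.

Suppose $\mathcal C$ meets the nonnegative orthant. Use the inputs in the convex combination, scaled by the square roots of their weights, as coordinates of a vector input. Then stack all $T$ time shifts of that input. The result is a nonzero periodic trajectory of (6), with zero mean, such that
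$$q_k^\top(p_k-p_i)\ge0,\qquad s_k^\top(y_k-y_i)\ge0\qquad\text{for all }i,k.$$
Put $\Omega=\operatorname{conv}\{y_k\}$, $\Gamma=\operatorname{conv}\{p_k\}$, and
$$f(y)=\frac m2\|y\|^2+\frac{\operatorname{dist}((L-m)y,\Gamma)^2}{2(L-m)}\in\mathcal S(m,L).$$
We have $s_k\in\mathcal N_\Omega(y_k)$, $q_k\in\mathcal N_\Gamma(p_k)$ and $p_k+q_k=(L-m)y_k$. Hence $\nabla f(y_k)=my_k+q_k$, and the trajectory solves (4). The zero means give $0\in\Omega\cap\Gamma$, so $y_*=0$ is the unconstrained minimizer. If $y\equiv0$, then $q\equiv0$ and $Ks=0$, which forces $s\equiv0$ by the choice of $T$. So $y\not\equiv0$, and we have a cycle, contrary to the hypothesis.

Thus $\mathcal C$ is strictly separated from the orthant. There are weights $\mu_j,\nu_j\ge0$, with total sum one, that make the corresponding combination of (12) negative on $\mathcal C$. Define
$$M_T=\sum_j\mu_j(1-z^{-j}),\qquad N_T=\sum_j\nu_j(1-z^{-j}),$$
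and form $Z_T$ as in (8). Sinusoidal inputs show that $Z_T+Z_T^*\succeq0$ at all $T$-th roots of unity other than $1$.

Along a sequence of primes, $M_T$ and $N_T$ converge coefficientwise to $M,N\in\mathcal M_1\cup\{0\}$ with $[M]_0+[N]_0=1$. Let $w$ be a $\mathbb C^2$-valued trigonometric polynomial with $w(1)=0$. The average of $\operatorname{Re}w^*Z_Tw$ over the $T$-th roots of unity is nonnegative. This average pairs the coefficients of $M_T,N_T$ with the discrete Fourier coefficients of two fixed functions analytic near $\mathbb T_1$. The latter converge, and they decay geometrically on $|j|<T/2$, uniformly in $T$. Hence $\int_{\mathbb T_1}\operatorname{Re}w^*Zw\ge0$. Such polynomials are dense in $L^2$, and $Z$ is continuous, so $Z+Z^*\succeq0$.

If $M=0$, semidefiniteness forces $N(W-1)=0$. If $N=0$, it forces $MK=0$. Both are impossible, since $W-1$ and $K$ are nonzero rational functions and $[M]_0+[N]_0=1$. ∎

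**Lemma 5.** *Under the hypotheses of Lemma 4, there are $M,N\in\mathcal M_1$ with $[M]_0=[N]_0=1$ and $\operatorname{Re}(MW)\ge0$ on $\mathbb T_1$ such that, with $S=MW+\bar M$,*
$$[\operatorname{Log}N]_j=\big[\log|M|^2-\operatorname{Log}S-\operatorname{Log}(1+\delta)\big]_{-j}\qquad(j\ge1).\tag{13}$$
*Here $\delta$ is a function satisfying, almost everywhere,*
$$|\delta|^2\le\frac{4\operatorname{Re}(MW)\operatorname{Re}M}{|S|^2}=1-\frac{|M|^2|W-1|^2}{|S|^2}.\tag{14}$$

*Proof.* Take $M,N$ from Lemma 4. We first show that $K$ has no negative value on $\mathbb T_1$. Where $\operatorname{Re}N>0$, this follows from $\operatorname{Re}(NK)\ge0$. Any other point $z$ is a root of unity. If $K(z)<0$ there, identify $\mathbb R^2$ with $\mathbb C$ and take
$$f=\tfrac m2|y|^2,\qquad y_k=z^k,\qquad s_k=-\frac{L-m}{K(z)}\,y_k,\qquad\Omega=\operatorname{conv}\{\pm z^k\}.$$
By (7) with $q=0$, this is a cycle, which is excluded.

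For every $t>0$, the function $K+t$ thus has no zero on $\mathbb T_1$. It has no zero in $|z|\ge1$ when $t$ is large, and hence for any $t>0$, by the argument principle. By the open mapping theorem, $K$ has no zero in $|z|>1$ either. So $\operatorname{Log}K$ is analytic there, including at infinity, with at most logarithmic singularities on the circle. Therefore $[\operatorname{Log}K]_{-j}=0$ for $j\ge1$.

Rescale $(M,N)$, and then $(N,K)$, so that $[M]_0=[N]_0=1$. Discard the finitely many points of $\mathbb T_1$ at which $\operatorname{Re}M$, $\operatorname{Re}N$, $K$ or $W-1$ vanishes. Put $F=MW$ and $X=|M|^2K/\bar N$. Semidefiniteness of $Z+Z^*$ gives $\operatorname{Re}F\ge0$, $\operatorname{Re}X\ge0$ and
$$|X-\bar M+\bar F|^2\le4\operatorname{Re}F\operatorname{Re}X.$$
By the identity $|v+\bar w|^2-4\operatorname{Re}v\operatorname{Re}w=|v-w|^2$, this inequality is equivalent to
$$|X-S|^2\le4\operatorname{Re}F\operatorname{Re}M.$$
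Hence $X=S(1+\delta)$ with $\delta$ as in (14). The equality in (14) is another instance of the same identity.

The numbers $S$, $1+\delta$ and $N$ have positive real part, $\operatorname{Re}X\ge0$, and $|\arg K|<\pi$. No multiple of $2\pi i$ therefore arises in
$$\operatorname{Log}S+\operatorname{Log}(1+\delta)=\operatorname{Log}X=\log|M|^2+\operatorname{Log}K-\overline{\operatorname{Log}N}.$$
Taking the coefficient with index $-j$ removes $K$. Since $\operatorname{Log}N$ has real coefficients, (13) follows. ∎

### C. Accelerated algorithms that cannot be projected

Fix $a\in(0,1)$ and an integer $r\ge1$, and let
$$\Phi(x)=\frac{1+x+x^2}{1-x^2}=\frac34\,\frac{1+x}{1-x}+\frac14\,\frac{1-x}{1+x},\qquad \mu(x)=(1-x)(1+ax).$$
The function $\Phi$ has positive real part for $|x|<1$ and is purely imaginary for $|x|=1$, $x\ne\pm1$. The ratio $\Phi(\lambda)/\mu(\lambda^2)$ increases from $1$ to $\infty$ on $(0,1)$. Let $\lambda$ be the point where it equals $\kappa$, and define
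$$W(z)=\frac{\Phi(\lambda z^{-r})}{\mu(\lambda^2z^{-r})},\qquad G=\frac{1-W}{L-mW}.\tag{15}$$
This algorithm has order $4r$, relative degree $r$, and
$$CA^{r-1}B=-\frac{\lambda+(1-a)\lambda^2}{L-m}<0.$$
Moreover, $1-\lambda\sim\sqrt{3/(4(1+a)\kappa)}$ as $\kappa\to\infty$.

**Theorem 3.** *The algorithm (15) has the following properties.*

1. *For every $\kappa>1$, it has every rate $\rho\in(\lambda^{1/r},1)$ on unconstrained problems.*
2. *If $a\le2/3$, then for every $\kappa>1$ and every such $\rho$, it has a projected version with rate $\rho$.*
3. *If $a>2/3$, there is $\kappa_0=\kappa_0(a,r)$ such that, for $\kappa\ge\kappa_0$, every projected version has a trajectory with $y_k\not\to y_*$ on some problem (1). If $A_m$ is Schur, the projected version has a cycle.*

The rate in part 1 has the optimal order $1-\Theta(1/(r\sqrt\kappa))$ for delayed gradients [17]. For $r=1$ and large $\kappa$, it is better than the classical bound $(1-\kappa^{-1/2})^{1/2}$ for Nesterov's method [18]. The threshold $2/3$ comes from the following computation.

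**Lemma 6.** *For $\lambda,\tau\in(0,1]$ there are $\alpha,\beta\in(0,1)$, $\gamma>1$ and $c>0$ such that, with $D_0(x)=(1-\alpha x)(1+\beta x)$,*
$$\Phi(\tau x)+\mu(\lambda\tau/x)=D_0(1/x)\,\frac{c(\gamma+x)}{1-\tau^2x^2}.\tag{16}$$
*If $a\le2/3$, then $D_0(x)\ge\mu(\lambda\tau x)$ for $x\ge0$, $\alpha\ge\beta$, and all nonconstant Taylor coefficients of $\mu(\lambda\tau x)/D_0(x)$ are nonpositive. If $a>2/3$ and $\lambda=\tau=1$, infinitely many of these coefficients are positive.*

*Proof.* Write $\mu(\lambda\tau x)=1-m_1x-m_2x^2$, where $m_1=(1-a)\lambda\tau$ and $m_2=a\lambda^2\tau^2$. Multiplying the left side of (16) by $x^2(1-\tau^2x^2)$ gives
$$\pi(x)=cx^3+(2+\tau^2m_2)x^2-m_1x-m_2,\qquad c=\tau+\tau^2m_1.$$
Since $\pi(0)<0<\pi(\pm1)$, its roots are $\alpha,-\beta,-\gamma$ in the stated ranges. This proves (16). Vieta's formulas give
$$c^2(\alpha-\beta)(\gamma-\alpha)(\beta+\gamma)=2m_1-\tau m_2=\lambda\tau\big(2(1-a)-a\lambda\tau^2\big).$$

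Suppose $a\le2/3$. Then $\alpha\ge\beta$. Comparing coefficients of $\pi$ yields
$$c\gamma=2+\tau^2m_2+c(\alpha-\beta)>2,\qquad m_1=c\gamma(\alpha-\beta)+c\alpha\beta,\qquad m_2=c\gamma\alpha\beta.$$
Hence $D_0(x)-\mu(\lambda\tau x)$ has nonnegative coefficients. So does $1/D_0(x)=1/(1-(\alpha-\beta)x-\alpha\beta x^2)$. Both claims follow.

Suppose $a>2/3$ and $\lambda=\tau=1$. Then $\beta>\alpha$. Also $\beta\ne a$, because $\pi(-a)=a^2(1-a+a^2)\ne0$. The unique pole of $\mu/D_0$ nearest the origin is thus $-1/\beta$, and the Taylor coefficients eventually alternate in sign. ∎

*Proof of Theorem 3.* **Part 1.** The function $W$ is $\rho$-stable, and $M=\mu(\lambda^2z^{-r})$ lies in $\mathcal M_\rho$. Since $MW=\Phi(\lambda z^{-r})$ has positive real part on $\mathbb T_\rho$, Assumption 1 holds.

**Part 2.** Put $x=(\rho/z)^r$ and $\tau=\lambda\rho^{-r}<1$. Then $M=\mu(\lambda\tau x)$ is a unit, and the left side of (16) is $MW+M^\sim$. Hence $D$ in (10) is a positive multiple of $D_0(x)$.

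By Lemma 6, $D_0\ge M>0$ for $x\in[0,\rho^{-r}]$, and so $\beta\le\alpha<\rho^r$. The series $M/D$ therefore converges absolutely for $|z|\ge\rho^2$ and is positive at $z=1$ and $z=\rho^2$. Its nonconstant coefficients are nonpositive, so Theorem 1 applies.

**Part 3.** Unobservable states do not affect $y$, so we may discard them when proving nonconvergence. If the remaining $A_m$ is not Schur, convergence fails for $f=my^2/2$ and $\Omega=\mathbb R$. It thus suffices to prove the statement about cycles.

Suppose it is false. Then there are $\lambda_n\to1$ and projected versions with Schur $A_m$ and no cycle. Let $W_n$ be given by (15), and let $M_n,N_n,S_n,\delta_n$ be given by Lemma 5. From now on, $|z|=1$ and $x=z^{-r}$.

*Step 1: $M_n\to\mu(x)$ uniformly along a subsequence.* Pass to a subsequence on which $M_n$ converges coefficientwise to some $M\in\mathcal M_1$ with $[M]_0=1$. Multiply $W_n$ by the nonnegative weight
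$$\big|(1-\lambda_n^2x^2)\mu(\lambda_n^2x)\big|^2(x+x^{-1})^2.$$
The products are Laurent polynomials converging uniformly to
$$\begin{aligned}U(x)&=(1+x+x^2)(1-x^{-2})\,\mu(1/x)\,(x+x^{-1})^2\\&=(1+a/x)\,(x^4+x^2-x-1-x^{-1}-x^{-2}+x^{-3}+x^{-5}).\end{aligned}$$
Since $|M_n|\le2$ and $\operatorname{Re}(M_nW_n)\ge0$, weak convergence gives $\operatorname{Re}(MU)\ge0$.

Let $U_j$ be the coefficient of $x^{-j}$ in $U$. Then $U_0=U_1=U_2=-(1+a)$, and $U_j\ge-(1-a)$ for all other $j$. The mean of $MU$ over the circle is
$$\sum_{j\notin\{0,1,2\}}[M]_{rj}\,(U_j+1+a)-(1+a)\sum_j[M]_{rj}.$$
Both terms are nonpositive, the second because $\sum_j[M]_{rj}\ge M(1)\ge0$. The mean is nonnegative, so both vanish. It follows that $M$ is supported on the lags $0,r,2r$ and that $M(1)=0$. Thus $M=(1-x)(1+a'x)$ for some $a'\in[0,1]$.

The continuous nonnegative function $\operatorname{Re}(MU)$ has mean zero, so it vanishes identically. Now $MU$ is $(1+a'x)(1+a/x)$ times a purely imaginary function with finitely many zeros. Hence $(1+a'x)(1+a/x)$ is real on the circle, which forces $a'=a$.

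The off-center coefficients of $M_n$ have total modulus at most one, and those at lags $r$ and $2r$ have total modulus tending to one. The convergence is therefore in $\ell^1$, and hence uniform.

*Step 2: passage to the limit in (13).* For $x\ne\pm1$, we have $M_nW_n\to\Phi(x)$, which is purely imaginary. Hence
$$S_n\to S_\infty:=\Phi(x)+\mu(1/x),\qquad\operatorname{Re}S_\infty>0,$$
and $\delta_n\to0$ by (14).

To dominate the logarithms, put $\omega=|1-x^2|$. For large $n$, there are positive constants independent of $n$ such that
$$\operatorname{Re}M_n\ge c_1\omega^2,\qquad|W_n|\le c_2\omega^{-2},\qquad|W_n-1|\ge c_3.$$
The first bound follows from the term $j=r$ in (2). The second follows from $|1-tw|\ge\frac12|1-w|$ for $|w|=1$ and $t\in[0,1]$. For the third, the denominator of $W_n-1$ is bounded, while its numerator converges uniformly to $1+x+x^2-(1-x^2)\mu(x)$. This limit is nonzero at $x=\pm1$. It is nonzero elsewhere on the circle because $\operatorname{Re}(\Phi-\mu)<0$ there.

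By (14) and $|S_n|\ge\operatorname{Re}M_n$, each of $|M_n|$, $|S_n|$ and $|1+\delta_n|$ lies between $c_4\omega^8$ and $c_5\omega^{-2}$. The logarithms on the right of (13) are therefore bounded by a constant times $1+|\log\omega|$, which is integrable. Consequently,
$$[\operatorname{Log}N_n]_j\to\big[\log|\mu(x)|^2-\operatorname{Log}S_\infty\big]_{-j}\qquad(j\ge1).\tag{17}$$

*Step 3: contradiction.* Identity (16) with $\lambda=\tau=1$ gives
$$\operatorname{Log}S_\infty=\operatorname{Log}(1-\alpha/x)+\operatorname{Log}(1+\beta/x)+\operatorname{Log}(c(\gamma+x))-\operatorname{Log}(1-x^2).$$
To check the branches, note that the two sides differ by a constant multiple of $2\pi i$ on each open half circle in $x$. As $x\to1$, both imaginary parts have modulus at most $\pi/2+o(1)$, so this constant is zero.

The last two terms contain no negative powers of $x$. Also $\log|\mu(x)|^2=\operatorname{Log}\mu(x)+\operatorname{Log}\mu(1/x)$. Thus (17) yields, coefficientwise,
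$$\exp\Big(\sum_{j\ge1}[\operatorname{Log}N_n]_jz^{-j}\Big)\longrightarrow\frac{\mu(x)}{D_0(x)}.$$
By Lemma 2, all nonconstant coefficients of the limit are nonpositive. This contradicts Lemma 6. ∎

We finally check that these algorithms fall within the scope of the earlier rate-preservation statements.

**Corollary 1.** *Let $a>2/3$ and $\kappa\ge\kappa_0$. A minimal realization of (15) in the canonical structure of [1] satisfies Assumption 1 of [1]. For $r=1$, it also satisfies Assumptions 1 and 2 of [2]. Nevertheless, iteration (5) has a cycle for every gain $\chi$.*

*Proof.* The last claim follows from Theorem 3, and we have seen that $CA^{r-1}B<0$. It remains to verify the Lyapunov inequality assumed in [1], [2], for which we may take $d=1$.

Let $X_k$ consist of the algorithm's state and the last $\ell$ values of $y$ and $u$. With $q$ as input, its state matrix is Schur. For $M=\mu(\lambda^2z^{-r})$, put
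$$Q_{ij}=[M]_{j-i}\quad(0\le i,j\le\ell),\qquad \varsigma_k=2\sum_{i,j}Q_{ij}\,q_{k-i}\,p_{k-j}.$$
The matrix $Q$ is doubly hyperdominant, and $\varsigma_k$ is the pointwise quadratic form of [1] with $\tilde Q=0$. We need a positive definite quadratic form $V$ and a number $\rho<1$ such that, for all states and inputs,
$$V(X_{k+1})-\rho^2V(X_k)+\varsigma_k\le0.\tag{18}$$

For $X_0=0$ and $\ell\ge2r$,
$$\sum_{k=0}^T\varsigma_k=2\sum_{t=0}^T\sum_{j=0}^{2r}\min(T-t+1,\ \ell+1-j)\,[M]_j\,q_t\,p_{t-j}.$$
Replace the minimum by $w_t=\min(T-t+1,\ell+1)$, which is nonincreasing in $t$. We have $Mp=-MWq$, where $MW$ is stable and causal with $\operatorname{Re}(MW)\ge\varepsilon>0$ on $\mathbb T_1$. Summation by parts then bounds the modified sum by $-2\varepsilon\sum w_tq_t^2$.

The replacement changes each weight by at most $2r$, and only on the initial segment where $w_t>\ell+1-2r$. By causality and stability of $W$, the error is at most $c(\ell+1-2r)^{-1}\sum w_tq_t^2$, with $c$ independent of $\ell$ and $T$. Fixing $\ell$ large, we obtain $\sum_{k\le T}\varsigma_k\le-\varepsilon\sum_{k\le T}q_k^2$ for all $T$.

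Now add a free disturbance $e_k$ to the equation for $X_{k+1}$. By stability and the last inequality, there are $\varepsilon_1,c_1>0$ such that, whenever $X_0=0$,
$$\sum_{k\le T}\big(c_1\|e_k\|^2-\varsigma_k-\varepsilon_1\|X_k\|^2\big)\ge\varepsilon_1\|X_{T+1}\|^2.$$
Let $V(X)$ be the infimum of the left side over all $T$ and all inputs with $X_{T+1}=X$. This is the required supply of [19]. For fixed $T$, the infimum is a quadratic form, and it is nonincreasing in $T$. So $V$ is a quadratic form with $V(X)\ge\varepsilon_1\|X\|^2$.

Appending one undisturbed step gives $V(X_{k+1})\le V(X_k)-\varsigma_k-\varepsilon_1\|X_k\|^2$. This implies (18) for some $\rho<1$. ∎

Hence the conclusion of [1, Theorem 4] fails for the iteration implemented there, and so does its counterpart in [2]. The gap is that the weighted projection also modifies the stored past values of $y$ and $u$. These are then no longer samples of $\nabla f$, so the pointwise IQC cannot be applied to them at the next step.

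## V. Example

Let $\theta=1-\kappa^{-1/2}$, and consider the algorithm with one-step delay
$$G(z)=\frac{-\theta(2z-\theta)}{(L-m)(z^3-\theta z^2)-(L+m)\theta z+L\theta^2},\qquad W(z)=\frac{z(z^2-\theta z+\theta)}{(z^2-\theta)(z-\theta)}.$$
For $L=10$ and $m=1$,
$$G(z)\approx\frac{-0.152\,(z-0.342)}{(z-1)(z-0.580)(z+0.896)}.$$
To the printed precision, this is the synthesized algorithm of [1, Sec. V], once its nearly cancelling pole and zero at the origin are removed.

Here it suffices to project the input–output recursion, with no further correction:
$$y_{k+1}=\Pi_\Omega\Big(\theta y_k+\frac{\theta}{L-m}\big[(L+m)y_{k-1}-2u_{k-1}-\theta(Ly_{k-2}-u_{k-2})\big]\Big).\tag{19}$$
This is a projected version with $K=(L-m)z^3/((z^2-\theta)(z-\theta))$. The nonzero eigenvalues of $A_m$ are $\pm\sqrt\theta$ and $\theta$.

Put $\lambda=\sqrt\theta$ and $x=\lambda/z$. Take $M=1-\theta/z$ and $N=c\,(z-\theta)/(z-\theta/2)$, where $c=(L-m)/2$. Both are interlacing multipliers for every $\rho\in(\lambda,1)$. Up to congruence with $\operatorname{diag}(1,c)$, the matrix (8) equals
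$$\sum_\pm\frac{1\pm x}{1\mp x}\begin{bmatrix}\frac{2\mp\lambda}{4}&\frac12\\[2pt]\frac12&\frac1{2\mp\lambda}\end{bmatrix}+\begin{bmatrix}0&1\\-1&\frac{4}{4-\lambda^2}\Big(1-\frac{\lambda^2}{2-\lambda x}\Big)\end{bmatrix}.$$
The two matrices in the sum are positive semidefinite, and their sum is positive definite. For $|x|<1$, their scalar coefficients have positive real part, as does the lower right entry of the last matrix. Hence $Z+Z^*\succ0$ for $|z|>\lambda$.

By Lemma 3, the single algorithm (19) has every rate $\rho\in(\sqrt\theta,1)$, for every $\kappa>1$. For $\kappa=10$ we have $\sqrt\theta\approx0.827$, the unconstrained rate computed in [1].

## VI. Conclusion

Whether the query point of a first-order algorithm can be projected depends on more than its convergence rate. An interlacing certificate always yields a rate-preserving compensator, for any delay. In contrast, some accelerated algorithms certified by a multiplier with two past lags admit no convergent projected version.

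The negative result has three limitations. Its proof gives no numerical value for $\kappa_0$. The dimension of the counterexample may depend on the compensator. It does not cover nonlinear or time-varying corrections, or schemes that project an auxiliary sequence as in [8], so it refutes the conjecture of [3] only for variants of the form (4).
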